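# The Best Convergence Rate of Randomized Search on Unimodal Functions of One Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fastest convergence that a randomized strategy with $\lambda$ evaluations per generation can guarantee on all strictly unimodal functions of one variable. For each $\lambda$, a comparison-based strategy is constructed whose guaranteed almost-sure decay constant, $a_\lambda$, is optimal even among strategies that use exact function values. This constant is computable to any accuracy by linear programming, although no closed form is obtained. A stochastic Lyapunov function gives $a_1<0.5443<\ln 2$, so every randomized method needs asymptotically more than $1.27$ evaluations per halving of the error on some function. One offspring per generation is the unique best choice per evaluation. For large $\lambda$, the optimal reduction factor per generation lies between $0.521\lambda$ and $0.607\lambda$. For strategies that learn only which point was selected, it is $(1/2+o(1))\lambda$, as in deterministic block search.

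**Keywords:** Evolution Strategy, Unimodal Search, Lyapunov Function, Convergence Rate, Black-Box Complexity

## 1 Introduction

Correa, Wanner and Fonseca [1] treat the tuning of an Evolution Strategy (ES) as a design problem. For one success-based rule on symmetric unimodal functions of one variable, they choose the adaptation factors and the number of offspring so as to optimize a certified convergence rate. Behind this lies a larger question: what is the best rate that any design can guarantee?

For deterministic procedures on all strictly unimodal functions, the answer is classical [2–4]. Those lower bounds allow an adversary to build the function after seeing the trial points. They do not apply to a randomized method run on a function fixed beforehand, which is the situation of an ES.

The present work addresses the randomized problem in one variable, without assuming symmetry or continuity. An asymptotically optimal strategy and a least favorable random function are constructed for every number of offspring. The optimal rate with one offspring is shown to be strictly slower than bisection, with a decay constant less than 14% above that of golden-section search. Finally, for large populations, randomized strategies that use the ranking of the offspring are shown to gain a constant factor per generation over all strategies that use only the outcome of elitist selection.

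## 2 Literature Review

Kiefer [2] proved that Fibonacci search is minimax, up to an arbitrarily small margin, among nonrandomized procedures. Its limiting form, golden-section search, divides the interval of uncertainty by $\varphi=(1+\sqrt5)/2$ at each evaluation. Avriel and Wilde [3] and Karp and Miranker [4] solved the deterministic problem with $\lambda$ simultaneous evaluations, for which the corresponding factor is $\lambda/2+O(1)$. Fine [5] considered a uniformly distributed optimum. Asymptotic rates better than that of golden-section search are known under local symmetry assumptions [6].

The analysis in [1] uses the stochastic Lyapunov method of Semenov and Terkel [7]. Linear convergence of particular ESs has since been proved in any dimension, on the sphere [8], on locally strongly convex smooth functions [9], and near local minima [10]. General limits for comparison-based algorithms come from counting the outcomes of a generation [11]. With $\lambda+1$ outcomes, counting bounds the decay constant by $\ln(\lambda+1)$. No smaller bound appears to have been published for randomized unimodal search.

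Several established ideas are used below. They are Yao's minimax principle [12], the first-hitting-time cost of black-box complexity [13], and the Ramsey argument of Moran, Snir and Manber [14] for replacing values by comparisons. The random function of Step 3 is built from the classical uniform fragmentation of an interval [15].

## 3 The Proposed Strategies

Let $\mathcal U$ be the class of functions $f:[0,1]\to\mathbb R$ that are strictly decreasing on $[0,x^*]$ and strictly increasing on $[x^*,1]$ for some $x^*$.

In generation $t=1,2,\dots$, a *strategy with $\lambda$ offspring* evaluates up to $\lambda$ points. These are measurable functions of a random seed and of the values obtained in earlier generations. The strategy then names a point evaluated so far as its parent, $x_t$. The function is fixed before the seed is drawn.

A strategy is *comparison-based* if it uses only the order of the values. It is *selection-based* if $x_t$ is the best of $x_{t-1}$ and the offspring, with a fixed rule for ties, and the only feedback is which point was selected. Ties apart, the $(1+\lambda)$-ES of [1] uses only this feedback.

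**A finite game.** A ranking of $1,\dots,N$ is unimodal if the indices become worse on moving away from the best one in either direction. Such a ranking is hidden. In each round, a *plan* queries up to $\lambda$ indices and learns the relative order of all indices queried so far.

Let $T(\sigma,\pi)$ be the round in which plan $\sigma$ first queries the best index of ranking $\pi$. Rounds without a new index can be omitted, so finitely many deterministic plans suffice, all with $T\le N$. Define $Q_\lambda(N)$ by the linear program

$$
Q_\lambda(N)=\min Q\quad\text{subject to}\quad
\begin{cases}
\sum_\sigma p_\sigma T(\sigma,\pi)\le Q\ \text{ for every unimodal }\pi,\\
\sum_\sigma p_\sigma=1,\quad p_\sigma\ge0 .
\end{cases}
\tag{1}
$$

**Strategy A.** Fix integers $N_k\ge2$ and let $I_0=[0,1]$. Stage $k$ proceeds as follows, with $N=N_k$ and $m=\lceil\sqrt{Q_\lambda(N)}\rceil$.

1. Divide $I_{k-1}$ into equal parts by points $y_0<\dots<y_{N+1}$, including its endpoints.
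2. Draw a plan from an optimal solution of (1). Run it on $y_1,\dots,y_N$, one round per generation, resolving ties in favor of the left point.
3. After every $m$ rounds, take the best point $y_i$ queried by the plan, and spend two generations evaluating its neighbors among $y_1,\dots,y_N$. These results are not passed to the plan. If $y_i$ beats those neighbors, set $I_k=[y_{i-1},y_{i+1}]$ and end the stage.

**Strategy B.** This explicit rule is intended for large $\lambda$. Let $\alpha=1-2/e$. The state is an interval of length $d$ and a flag, *near* or *far*. Initially they are $[0,1]$ and *far*. Each generation proceeds as follows.

1. Cut the interval into three parts of relative lengths $\alpha,1-2\alpha,\alpha$. Give them weights $\rho=e/4,\,e/2,\,e/4$ if the flag is *near*, and $1,1,1$ otherwise.
2. For each part, set $d'=2d/((\lambda-18)\rho)$ and draw a fresh $U$ uniformly from $[0,1]$. Evaluate the points of the pattern $d'(U+\{0,\alpha\}+\mathbb Z)$ that lie within distance $d'$ of that part.
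3. Take the first pattern whose best evaluated point is not one of its two outermost evaluated points. The two neighbors of this point in the pattern bound the new interval, of length $d'$. Set the flag to *near* if the better neighbor is the closer one, and to *far* otherwise.

The length-weighted mean of $\rho$ is one, so at most $(\lambda-18)+3\cdot6=\lambda$ points are used. Points outside $[0,1]$ need no evaluation. They are ranked after all points inside, by distance from $[0,1]$, which preserves strict unimodality.

Both strategies are comparison-based and take $x_t$ to be the best point evaluated so far. Their current interval contains $x^*$. It also contains $x_t$, since each endpoint has been evaluated or lies outside $(0,1)$.

## 4 Theoretical Background

A strategy *guarantees* the decay constant $a$ if, for every $f\in\mathcal U$,

$$
\limsup_{t\to\infty}\frac1t\ln|x_t-x^*|\le-a\quad\text{almost surely.}
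\tag{2}
$$

Let $a_\lambda$ be the supremum of the constants guaranteed by strategies with $\lambda$ offspring. Let $s_\lambda$ be the same supremum over selection-based strategies.

Entropy $H$ and mutual information $I$ are measured with natural logarithms [16]. The binary entropy $h(p)=-p\ln p-(1-p)\ln(1-p)$ satisfies

$$
\max_{0\le p\le1}\{h(p)+pz\}=\ln(1+e^z).
\tag{3}
$$

The following standard fact results from Azuma's inequality [17] and the Borel–Cantelli lemma.

**Proposition 1.** *If $Z_k$ is adapted to a filtration $\mathcal F_k$ and $|Z_k|\le C\ln^2(k+2)$ for a constant $C$, then $\sum_{j\le k}[Z_j-E(Z_j\mid\mathcal F_{j-1})]=o(k)$ almost surely.*

The main results can now be stated.

**Proposition 2.** *For every $\lambda\ge1$, one has $0<a_\lambda<\infty$, and the following statements hold.*

*(i) Strategy A with $N_k=2+\lfloor\ln k\rfloor$ guarantees $a_\lambda$.*

*(ii) There is a random function in $\mathcal U$ on which every strategy with $\lambda$ offspring satisfies $\liminf_t t^{-1}\ln|x_t-x^*|\ge-a_\lambda$ almost surely.*

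*(iii) For every $N\ge2$, with $Q=Q_\lambda(N)$,*

$$
\frac{Q-4}{\ln(N+2)}\ \le\ \frac1{a_\lambda}\ \le\ \frac{Q+6\sqrt Q}{\ln((N+1)/2)} .
\tag{4}
$$

*The two bounds differ by $O(1/\sqrt{\ln N})$. In particular, $a_\lambda$ is computable to any accuracy.*

**Proposition 3.** *The optimal constants satisfy*

$$
0.481<\ln\varphi\le a_1<0.5443,\qquad a_\lambda/\lambda<0.463\quad\text{for all }\lambda\ge2 .
$$

**Proposition 4.** *As $\lambda\to\infty$,*

$$
\frac{e^{2/e}}4\le\liminf\frac{e^{a_\lambda}}\lambda\le\limsup\frac{e^{a_\lambda}}\lambda\le e^{-1/2},
\qquad\text{whereas}\qquad
\lim\frac{e^{s_\lambda}}\lambda=\frac12 .
$$

Here $e^{2/e}/4=0.5217\ldots$ and $e^{-1/2}=0.6065\ldots$

## 5 Convergence Rate Analysis

The analysis has five steps:

1. Bounding the cost of Strategy A.
2. Constructing a matching random function, which completes Proposition 2.
3. Deriving the upper bounds on $a_\lambda$ in Propositions 3 and 4.
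4. Bounding the rate of Strategy B.
5. Determining the asymptotics of $s_\lambda$.

In Steps 1 and 2, the sequence $N_k$ is either constant or equal to $2+\lfloor\ln k\rfloor$, and $Q_k=Q_\lambda(N_k)$.

### Step 1. The cost of Strategy A

The function induces a unimodal ranking on $y_1,\dots,y_N$, in which only the best index beats its neighbors. A stage therefore lasts

$$
\lceil T/m\rceil(m+2)\le(T+m)(1+2/m)
$$

generations. Given the earlier stages, $E(T)\le Q_k$, so the expected duration is at most $Q_k+3\sqrt{Q_k}+3\le Q_k+6\sqrt{Q_k}$. By Proposition 1, the generation $t_k$ in which stage $k$ ends satisfies, almost surely,

$$
t_k\le\sum_{j\le k}\big(Q_j+6\sqrt{Q_j}\big)+o(k),
\qquad
|x_t-x^*|\le\prod_{j\le k}\frac2{N_j+1}\quad(t\ge t_k).
\tag{5}
$$

With $N_k=N$, this proves the right-hand inequality in (4).

### Step 2. A least favorable function

Function values are first shown to be of little use in the finite game.

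**Lemma 1.** *For each $N$ and $\lambda$, there are an integer $M$ and a distribution on unimodal sequences $z_1,\dots,z_N$ of distinct elements of $\{1,\dots,M\}$ with the following property. Every plan, even one that sees the queried values, has $E(T)\ge Q_\lambda(N)-1$.*

*Proof.* Suppose that no such distribution exists for a given $M$. By the minimax theorem, some randomized plan has expected duration below $Q_\lambda(N)-1$ on every sequence. Describe it by the conditional distribution of its next query set after each history. Round these distributions to a finite net, independent of $M$, with total variation error at most $N^{-2}$. There are at most $N$ rounds, so the expected duration stays below $Q_\lambda(N)$.

Call a list of query sets, together with an ordering of the queried indices, an abstract history. Color each $N$-element subset $Z$ of $\{1,\dots,M\}$ by the following table. For every abstract history, with $j$ queried indices, the table records the distribution used when the observed values are the $j$ smallest elements of $Z$.

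The number of colors does not depend on $M$. For large $M$, Ramsey's theorem gives a set of $2N$ integers whose $N$-element subsets all have the same color. Any $j$ of its lowest $N$ elements are the $j$ smallest elements of such a subset. On sequences formed from those lowest $N$ elements, the plan therefore depends only on the abstract history. This contradicts (1). ∎

**Construction.** A random function is built from independent levels. Let $I_0=[0,1]$. At level $k$, put $N=N_k$ and partition $I_{k-1}$ into $N+2$ equal blocks, numbered $0,\dots,N+1$. Draw $z_1,\dots,z_N$ from Lemma 1, and put $z_0=M+1$ and $z_{N+1}=M+2$. Let $I_k$ be the block with the smallest $z_i$. On every other block $i$, set

$$
f(y)=2^{-k}\left(1+\frac{z_i+W_i+\epsilon_i\,p(y)/(2N^3)}{M+3}\right).
\tag{6}
$$

Here $p(y)\in[0,1]$ is the relative position of $y$ in its block, and the $W_i$ are independent and uniform on $[1/4,3/4]$. The sign $\epsilon_i$ is $-1$ to the left of $I_k$ and $+1$ to its right.

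The intervals $I_k$ shrink to a point $x^*$, where $f(x^*)=0$. The values at level $k$ lie in $(2^{-k},2^{1-k})$, and hence $f\in\mathcal U$.

**The cost of one level.** Consider any strategy. Let $\tau_k$ be the first generation in which it evaluates a point of $I_k$, with $\tau_0=1$. Put $\Delta_k=\min\{\tau_k-\tau_{k-1},N_k^2\}$, and $\Delta_k=N_k^2$ if $\tau_{k-1}=\infty$. The variable $\Delta_k$ is measurable with respect to the $\sigma$-algebra $\mathcal F_k$ generated by the seed and the first $k$ levels. The claim is that

$$
E(\Delta_k\mid\mathcal F_{k-1})\ge Q_k-4 .
\tag{7}
$$

Condition on $\mathcal F_{k-1}$, with $\tau_{k-1}<\infty$. This determines the run up to and including the choice of points in generation $\tau_{k-1}$. A plan for the game of Lemma 1 can simulate the run from that generation onward, one round per generation:

- Points outside $I_{k-1}$ are answered from the known levels. Points in the two outer blocks are answered by drawing $W_0$ and $W_{N+1}$.
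- The first point $y$ in a block $i\in\{1,\dots,N\}$ causes index $i$ to be queried. It is answered by (6), with a fresh uniform variable on $[1/4,3/4]$ in place of $W_i+\epsilon_ip(y)/(2N^3)$.
- The second point in that block causes an adjacent index to be queried. Unless $i$ is the best index, this reveals $\epsilon_i$. This point and all later points in the block are then answered consistently with the first.

At most $\lambda$ indices are queried per round. Let $T'$ be the round in which the best index is first queried. Each substitution has total variation error at most $N^{-3}$, and there are at most $N$ of them. The simulated and true runs can thus be coupled so that

$$
T'\le\tau_k-\tau_{k-1}+1
$$

except with probability $N^{-2}$.

Stop the simulation after $N^2$ rounds and then query all indices. The resulting plan has duration at most $(1+1/N)\min\{T',N^2\}$. Lemma 1 and $Q_k\le N$ give $E\min\{T',N^2\}\ge Q_k-2$. Failure of the coupling costs at most one in expectation, and the shift by one generation costs one more. This proves (7).

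**Conclusion of Proposition 2.** The outer blocks are never selected, so $x^*$ is at distance at least $|I_{k+1}|$ from every point outside $I_k$. By (7) and Proposition 1, almost surely,

$$
\tau_k\ge\sum_{j\le k}(Q_j-4)-o(k),
\qquad
|x_t-x^*|\ge\prod_{j\le k+1}\frac1{N_j+2}\quad(t<\tau_k).
\tag{8}
$$

A guarantee (2) also holds on a random function, by Fubini's theorem. Taking $N_k=N$ in (8) therefore proves the left-hand inequality in (4).

Bisection with comparisons of adjacent indices gives $Q_\lambda(N)\le2\lceil\log_2N\rceil+1$. Both bounds in (4) thus equal $Q_\lambda(N)/\ln N+O(1/\sqrt{\ln N})$, and

$$
Q_\lambda(N)/\ln N\longrightarrow 1/a_\lambda .
\tag{9}
$$

In a fixed number of rounds, the number of indices that a deterministic plan can query, over all rankings, is bounded independently of $N$. Choosing the best index uniformly shows that $Q_\lambda(N)\to\infty$. Hence $0<a_\lambda<\infty$ by (4).

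Finally, take $N_k=2+\lfloor\ln k\rfloor$ and $S_k=\sum_{j\le k}\ln N_j$. Then $k=o(S_k)$ and $S_{k+1}/S_k\to1$. By (9), the time bounds in (5) and (8) are both $(1+o(1))S_k/a_\lambda$. The distance bounds are both $\exp(-(1+o(1))S_k)$. This proves (i) and (ii). ∎

### Step 3. Explicit upper bounds

By Proposition 2(i), it suffices to bound the constants guaranteed by comparison-based strategies. This is done with a random function for which the conditional density of the optimum is always triangular, whatever the strategy does.

**The random function.** Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$, with law $P$. Its points are called cuts, and each has a position and a time. Let $\kappa(y,z)$ be the position of the earliest cut in $(y,z)$. Draw $(X,\Pi)$ from the probability measure

$$
2\cdot\mathbf 1\{\kappa(0,\tfrac12)<x<\kappa(\tfrac12,1)\}\,dx\,P(d\Pi).
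$$

For $y\ne X$, let $\theta(y)$ be the time of the earliest cut strictly between $X$ and $y$. Let $C_\theta$ be the closed interval between the nearest cuts of time at most $\theta$ on the two sides of $X$. Define $f(y)$ as the length of the smallest interval containing $C_{\theta(y)}$ and $y$, and put $f(X)=0$.

If $\theta(z)<\theta(y)$, then $C_{\theta(z)}$ contains both $C_{\theta(y)}$ and $y$, but not $z$. Hence $f(y)<f(z)$. If $\theta(y)=\theta(z)$, the points lie on the same side of $X$, and the farther one has the larger value. Almost surely, therefore, $f$ is strictly unimodal with optimum $X$, and

$$
f(y)<f(z)\iff X<\kappa(y,z)\qquad(y<z).
\tag{10}
$$

Fix a comparison-based strategy and its seed. Count $0,\frac12,1$ as evaluated, and call the intervals between consecutive evaluated points *gaps*. Let $\mathcal A_t$ record the points evaluated by generation $t$, the best of them, and the time, but not the position, of the earliest cut in each gap.

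This information determines all comparisons. Indeed, the times identify the gap containing $\kappa(y,z)$, and $X<\kappa(y,z)$ exactly when that gap lies to the right of the best point. Denote the best point by $b$ and its neighbors by $l<r$, and put $L_t=r-l$.

**Lemma 2.** *Given $\mathcal A_t$, the law of $(X,\Pi)$ is*

$$
\frac2{L_t}\,\mathbf 1\{\kappa(l,b)<x<\kappa(b,r)\}\,dx\,P_t(d\Pi),
$$

*where $P_t$ is $P$ conditioned on the recorded times, with the gaps held fixed. Consequently, $X$ has density $2w/L_t$, where $w$ vanishes outside $(l,r)$, equals one at $b$, and is linear on $[l,b]$ and on $[b,r]$.*

*Proof.* Under $P_t$, the positions of the earliest cuts are independent and uniform in their gaps. This gives the normalization, the stated density, and the case $t=0$.

The points of the next generation are determined by $\mathcal A_t$. Conditioning on the new gap times replaces $P_t$ by $P_{t+1}$, up to normalization. It also identifies the new gaps whose earliest cuts are $\kappa(l,b)$ and $\kappa(b,r)$. Up to endpoints, the interval between those cuts is then a known union of intervals $(\kappa(l',b'),\kappa(b',r'))$, over triples $l'<b'<r'$ of consecutive points. By (10), conditioning on the new best point selects one of these intervals. ∎

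Rescale so that $L_t=1$. Let $y_i$ range over $b$ and the distinct new points in $(l,r)$, and put $w_i=w(y_i)$. Let $\Lambda_i$ be the distance between the two neighbors of $y_i$ after the generation, and let $P_i$ be the conditional probability that $y_i$ becomes the best point.

The density $2w$ is the mixture, with weights $P_i$, of the new triangular densities. Evaluating this identity of continuous functions at $y_i$ gives

$$
P_i=w_i\Lambda_i .
\tag{11}
$$

Lemma 2 also gives $\Pr(|x_t-X|\le\delta L_t\mid\mathcal A_t)\le4\delta$, and hence $E\ln(L_t/|x_t-X|)\le1+\ln4$. By Fatou's lemma, a bound

$$
E\ln(1/L_t)\le Rt+O(1)
\tag{12}
$$

holding uniformly over strategies and seeds implies $a_\lambda\le R$.

**One offspring.** The following Lyapunov function is used:

$$
V_t=\ln L_t-\frac13\,h\!\left(\frac{b-l}{L_t}\right).
\tag{13}
$$

It changes only if a new point $y$ falls in $(l,r)$. By symmetry, assume $y>b$. With $L_t=1$, put $c=r-b$, $\beta=r-y$ and $s=\beta/c\in(0,1)$. By (11), the offspring succeeds with probability $\beta$. The new length is $c$ after a success and $1-\beta$ after a failure. Therefore,

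$$
E(V_t-V_{t+1}\mid\mathcal A_t)=-\beta\ln c-(1-\beta)\ln(1-\beta)
+\frac13\Big[\beta h(s)+(1-\beta)h\Big(\frac{1-c}{1-\beta}\Big)-h(c)\Big].
$$

Computing the entropy of $(1-c,\,c-\beta,\,\beta)$ in two ways gives

$$
h(\beta)+(1-\beta)h\Big(\frac{1-c}{1-\beta}\Big)=h(c)+c\,h(s).
$$

After substitution, the variables separate:

$$
E(V_t-V_{t+1}\mid\mathcal A_t)=\frac23\,[h(\beta)+\beta g(s)],
\qquad
g(s)=\Big(1-\frac s2\Big)\ln s-\frac{1-s^2}{2s}\ln(1-s).
\tag{14}
$$

The function $g$ is concave. Its first term has second derivative $-s^{-2}-(2s)^{-1}$, and the remainder equals $\frac12+\frac s4-\sum_{j\ge2}s^j/(j^2-1)$. Moreover,

$$
g'(s)=-\frac{\ln s}2+\frac3{2s}+\frac{1+s^{-2}}2\ln(1-s),
$$

so $g'(3/4)>0.21$ and $-0.076<g'(4/5)<0$. The maximum thus lies in $[3/4,4/5]$. Since $g(4/5)<0.2283$, the tangent at $4/5$ gives $\max g<0.233$. By (3),

$$
E(V_t-V_{t+1}\mid\mathcal A_t)\le\tfrac23\ln(1+e^{0.233})<0.5443 .
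$$

As $V_t-\ln L_t$ is bounded, (12) yields $a_1<0.5443$. Golden-section search gives $a_1\ge\ln\varphi$.

**Several offspring.** Here $V_t=\ln L_t$ suffices. By (11), its expected decrease is

$$
D=\sum_iP_i\ln\frac1{\Lambda_i}=H\big((P_i)_i\big)+\sum_i\Lambda_iw_i\ln w_i\ \le\ \ln(\lambda+1).
\tag{15}
$$

For $\lambda\ge3$, this gives $a_\lambda/\lambda\le(\ln4)/3<0.463$.

Let $\lambda=2$. If fewer than two new points fall in $(l,r)$, then $D\le\ln2$. Otherwise, let $\ell_1,\dots,\ell_4$ be the gap lengths from left to right, and put $q=\ell_3+\ell_4$ and $m=\ell_2+\ell_3$. Two cases arise.

If the offspring lie on opposite sides of $b$, the probabilities (11) are $\ell_1,m,\ell_4$, and

$$
D=h(q)+\ell_2\ln\frac{1-q}m+\ell_3\ln\frac qm\le h(q)+\frac{\max\{q,1-q\}}e .
$$

If they lie on the same side, say the right, put $c=m+\ell_4\ge q$. The probabilities are $1-q,\ qm/c,\ q\ell_4/c$, and

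$$
D=h(q)+\frac qc\,m\ln\frac qm\le h(q)+\frac qe .
$$

Both estimates use $m\ln(z/m)\le z/e$. By (3), $a_2\le\ln(1+e^{1/e})<0.894$. This completes Proposition 3. ∎

**Many offspring.** Let $\delta$ be the length of the longest new gap in $(l,r)$. The last sum in (15) is a trapezoidal approximation of $2\int w\ln w=-1/2$. The function $w\ln w$ has total variation $4/e$, so the error is at most $3\delta$.

The longest gap also contains $X$ with probability at least $\delta^2$, and in that event one of its two endpoints becomes the best point. Together, these facts give

$$
D\le\min\big\{\ln(\lambda+1)-\tfrac12+3\delta,\ \ \ln4+(1-\delta^2)\ln(\lambda+1)\big\}.
$$

Use the first bound when $\delta^2\le2/\ln(\lambda+1)$ and the second otherwise. It follows that $a_\lambda\le\ln\lambda-\frac12+o(1)$, which is the upper bound in Proposition 4.

### Step 4. The rate of Strategy B

The strategy rests on three probabilities that do not depend on the function.

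**Lemma 3.** *Let $f$ be strictly unimodal on $\mathbb R$, let $0<\alpha<1/2$, and let $U$ be uniform on $[0,1]$. Form an interval and a flag from the best point of $U+\{0,\alpha\}+\mathbb Z$, as in Strategy B. Then:*

- *the flag is far with probability $\alpha$;*
- *the flag is near and $x^*$ is in the middle part with probability $1-2\alpha$;*
- *the flag is near and $x^*$ is in an outer part with probability $\alpha$.*

*Proof.* For $d>0$, the difference $f(x^*-s)-f(x^*-s+d)$ is negative for $s\le0$, strictly increasing on $[0,d]$, and positive for $s\ge d$. It therefore changes sign at some $u(d)\in[0,d]$. Moving the right point farther from $x^*$ makes it worse, so $u$ is nondecreasing. By symmetry, so is $v(d)=d-u(d)$.

Consider consecutive pattern points $l,\,l+\alpha,\,l+1$. They produce the flag *near* exactly when $l+\alpha$ beats $l$ and $l$ beats $l+1$. Up to a null event, this means

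$$
u(\alpha)<x^*-l<u(1).
$$

For a triple $r-1,\,r-\alpha,\,r$, the corresponding condition is $v(\alpha)<r-x^*<v(1)$. Both $l$ and $r$ range over uniformly shifted unit lattices. The probability of *near* is therefore

$$
u(1)-u(\alpha)+v(1)-v(\alpha)=1-\alpha .
$$

Since $u(\alpha),v(\alpha)\le\alpha$ and $u(1)+v(1)=1$, the probability of *near* with $x^*$ in the middle part is

$$
\big|(\alpha,1-\alpha)\cap(0,u(1))\big|+\big|(\alpha,1-\alpha)\cap(0,1-u(1))\big|=1-2\alpha .\qquad∎
$$

Let $d_t$ be the length of the interval after generation $t$. Let $\rho_t^*$ be the weight of its part containing $x^*$, and let $\rho_t$ be the weight of the part whose pattern is chosen next. Then $d_{t+1}=2d_t/((\lambda-18)\rho_t)$.

The pattern of the part containing $x^*$ always qualifies in step 3 of the strategy, because the best point of the whole pattern and its neighbors are within $d'$ of $x^*$. Another pattern can qualify only if $x^*$ is within $d'\le3d_t/(\lambda-18)$ of its part. Call $t$ *clear* if $x^*$ is farther than $3d_t/(\lambda-18)$ from both inner division points.

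If $t$ is clear, the choice of pattern does not depend on the new shifts, and $\rho_t=\rho_t^*$. By Lemma 3, the conditional expectation of $\ln\rho_{t+1}^*$ is then

$$
(1-2\alpha)\ln\frac e2+\alpha\ln\frac e4=\frac2e-\ln2 .
$$

For each of the three patterns, all possible new division points lie in four uniformly shifted lattices of period $d'$. Hence, whatever the past, $t+1$ fails to be clear with probability at most $3\cdot4\cdot6/(\lambda-18)$.

Apply Proposition 1 to the indicators of these failures and to the bounded variables $\ln\rho^*_t$. Almost surely,

$$
\liminf_{t\to\infty}\frac1t\ln\frac1{d_t}\ \ge\ \ln\frac{\lambda-18}2+\frac2e-\ln2-O(1/\lambda),
$$

where the implied constant does not depend on $f$. This is the lower bound on $a_\lambda$ in Proposition 4.

### Step 5. Selection-based strategies

Spacing the offspring equally in the current interval of uncertainty gives $s_\lambda\ge\ln((\lambda+1)/2)$. For the converse, a random function is constructed on which almost every selection is decided by a fair coin between the two points adjacent to the optimum.

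**The random function.** Fix a large $B$, and put

$$
\varepsilon=e^{-\sqrt B},\qquad \eta=e^{-B}+B^{-1/2},\qquad K=2+e^{B^2}/\varepsilon .
$$

A Poisson process of rate $1/B$ divides $[0,\infty)$ into segments numbered $0,1,\dots$. Each segment independently prefers the left or the right side, with equal probabilities. Denote these data by $\omega$, and let $X$ be independent and uniform on $(0,1)$.

The *depth* of $y$ is $\ln(1/|y-X|)$. If it lies in segment $k$, set

$$
f(y)=2^{-k}\Big(1+\frac{\chi+|y-X|}3\Big),
$$

where $\chi=0$ if $y$ is on the preferred side of $X$, and $\chi=1$ otherwise. With $f(X)=0$, this function belongs to $\mathcal U$.

Suppose that a selection-based strategy guarantees $a\ge\ln(\lambda/2)$, with $\lambda\ge3$. Let $Y_t$ be the outcome of selection in generation $t$, which takes at most $\lambda+1$ values. All entropies below are also conditioned on the seed.

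For $0<a'<a$, the event $|x_n-X|\le e^{-a'n}$ has probability tending to one. If $x_n$ and $X$ were independent, its probability would be at most $2e^{-a'n}$. The data-processing inequality therefore gives

$$
\liminf_{n\to\infty}\frac1n\,I(X;Y_1,\dots,Y_n)\ge a .
\tag{16}
$$

Two upper bounds on this information are now derived.

**First bound.** Given $\omega$, the function is a translate of a fixed unimodal function, so each comparison confines $X$ to a half-line. Given $\omega$ and the earlier outcomes $Y_{<t}$, the optimum is thus uniform on an interval $J$. The only previously evaluated point that can lie in the interior of $J$ is the parent.

Consider the gaps into which the points of generations $1,\dots,t$ divide $[0,1]$. Among those meeting $J$, call *exceptional* the two outermost ones and those longer than $\varepsilon e^{-B^2}|J|$. There are at most $K$ exceptional gaps. Let $\beta_t$ be the probability that the gap $G$ containing $X$ is exceptional.

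The selected point is an endpoint of $G$, so

$$
H(Y_t\mid\omega,Y_{<t})\le\ln(4K)+(1-\beta_t)\ln(\lambda+1).
$$

Since $X$ and $\omega$ are independent, $I(X;Y_1,\dots,Y_n)\le H(Y_1,\dots,Y_n\mid\omega)$. Let $\beta$ be a limit point of $n^{-1}\sum_{t\le n}\beta_t$. Then (16) and $a\ge\ln(\lambda/2)$ imply

$$
\beta\le\frac{\ln(16K)}{\ln(\lambda+1)} .
\tag{17}
$$

**Second bound.** With probability at least $1-\beta_t-6\varepsilon$, the following three conditions hold:

- the gap $G$ is not exceptional;
- $X$ is at least $\varepsilon|G|$ from both endpoints of $G$;
- $X$ is at least $\varepsilon|J|$ from all points of earlier generations.

Let $D_0$ be the greatest depth of those earlier points, with $D_0=0$ for $t=1$. Under these conditions, both endpoints of $G$ are evaluated points of depth at least $D_0+B^2$, and their depths differ by at most $\sqrt B$. This last statement defines an event determined by $X$ and $Y_{<t}$.

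Condition on $X$ and $Y_{<t}$ within that event. The conditioning restricts $\omega$ only up to depth $D_0$. With probability at least $1-\eta$, a new segment begins between $D_0$ and the smaller endpoint depth, and none begins between the two endpoint depths. The selected endpoint is then decided by a fresh fair coin. Hence

$$
H(Y_t\mid X,Y_{<t})\ge(1-\beta_t-6\varepsilon)(1-\eta)\ln2 .
$$

Since $H(Y_t)\le\ln(\lambda+1)$, the chain rule and (16) give

$$
a\le\ln(\lambda+1)-(1-\beta-6\varepsilon)(1-\eta)\ln2 .
$$

Let $\lambda\to\infty$, so that $\beta\to0$ by (17), and then let $B\to\infty$. This yields $s_\lambda\le\ln(\lambda/2)+o(1)$ and completes Proposition 4. ∎

Table 1 collects the resulting reduction factors.

| | $\lambda=1$ | $\lambda=2$ | large $\lambda$ |
|---|---|---|---|
| Deterministic optimum [2–4] | $1.618$ | $2$ | $(1/2+o(1))\lambda$ |
| Randomized, selection-based ($e^{s_\lambda}$) | $<1.724$ | $<2.445$ | $(1/2+o(1))\lambda$ |
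| Randomized, unrestricted ($e^{a_\lambda}$) | $<1.724$ | $<2.445$ | $0.521\lambda$ to $0.607\lambda$ |
| Counting bound | $2$ | $3$ | $\lambda+1$ |

**Table 1.** Asymptotic reduction factors per generation. The first row refers to the worst-case length of the interval of uncertainty.

By Proposition 3, $a_\lambda/\lambda$ is maximized only at $\lambda=1$. The preference for a single offspring, observed numerically in [1] for the bounds of one elitist rule, thus holds for the optimal designs on the whole class $\mathcal U$. In addition, (9) shows that the black-box complexity of unimodal rankings of length $N$ is $(c+o(1))\log_2N$, where $c=(\ln2)/a_1$ is a computable constant greater than $1.27$.

## 6 Conclusions

The best convergence rate that randomized search can guarantee on strictly unimodal functions of one variable was characterized by a sequence of linear programs. It is attained by a comparison-based strategy, and exact function values do not improve it. A Lyapunov function, used here to limit the progress of all strategies at once, separated this rate from that of bisection. The same random function identified one offspring as the best choice per evaluation. For large populations, using only the outcome of elitist selection was shown to cost a constant factor per generation.

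Strategy A is not practical, since the programs (1) grow very quickly. The analysis gives neither a closed form for $a_\lambda$ nor the existence of $\lim e^{a_\lambda}/\lambda$. These questions, and the corresponding problem in several variables, are left for future work.
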